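# A SHORT PROOF OF THE RETENTION ADVANTAGE IN CROSS-BATCH SELF-DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-Batch Self-Distillation stores verified successes in an auxiliary policy and reads them back as token-level credit. Its main theorem states that, on a family of binary tasks, this read can leave the span of the current response gradients and can beat every adaptive oracle confined to that span at the same response budget. We give a short, self-contained proof of both parts for all parameters. Up to a positive factor, the first-order read is the ordinary REINFORCE estimate from the source responses. Its alignment therefore tends to one by the law of large numbers, with no analysis of the number of successes. One standard symmetry bound, proved here in a few lines, gives both the escape probability and the oracle bound. The same proof applies to every binary verifier with nonzero policy gradient, and a variance computation gives explicit budgets for the original family.

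## 1 INTRODUCTION

In reinforcement learning with verifiable rewards, methods such as GRPO give each response a single weight (Shao et al., 2024). Their task gradients are thus linear combinations of the response gradients in the current batch. Anonymous (2026) proposed Cross-Batch Self-Distillation (CBSD) to obtain other directions: a *carrier* policy is fitted to past successes, and the *actor* is distilled toward it on new samples. Theorem 2 of that paper shows that, in an idealized setting, this reuse outperforms the best possible response weighting.

The explanation accompanying that theorem has three ideas. An average over successes suppresses the irrelevant coordinates, each later read reproduces this average, and repeated reads spread its cost. We keep the last two ideas and replace the first. Followed directly, it requires analyzing a mean with a random number of terms, treating the case of no terms, and averaging over the success count. These steps are unnecessary. The theorem concerns only directions, so we may divide by the number of attempts, which is fixed.

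This note contributes the following.

- We prove the full theorem from one derivative, one symmetry bound, and the weak law of large numbers. No result of the CBSD paper is assumed.
- We show that the proof uses the verifier only through its policy gradient, so the division into relevant and irrelevant decisions can be dropped.
- We give explicit source and reuse budgets for the original family.

## 2 PROBLEM FORMULATION

We use the setting of Anonymous (2026, Section 4.2), writing a response $Y\in\{0,1\}^n$ as the sign vector $s=2Y-\mathbf 1_n$. Fix integers $1\le m<n$ and $1\le B<n$. All norms are Euclidean.

**Task.** A policy with logits $\theta\in\mathbb R^n$ draws the $n$ signs independently, with

$$
\log p_{\theta_j}(s_j)=\tfrac12\theta_js_j-\log\bigl(2\cosh(\theta_j/2)\bigr),
\qquad
\partial_{\theta_j}\log p_{\theta_j}(s_j)\big|_{\theta_j=0}=\tfrac12 s_j. \tag{1}
$$

The actor has $\theta=0$. Its responses are uniform on $\{\pm1\}^n$, and the log-probability gradient of $s$ is $s/2$. The response-gradient span $\mathcal S_{\mathcal B}$ of a batch $\mathcal B$ is therefore the span of its sign vectors.

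The verifier sets $R(s)=1$ if $s_1=\dots=s_m=1$, and $R(s)=0$ otherwise. With $u=(\mathbf 1_m,\mathbf 0_{n-m})$, directions are scored by

$$
\mathrm{Align}(v)=\frac{u^\top v}{\|u\|\,\|v\|}\quad(v\ne0),\qquad \mathrm{Align}(0)=0.
$$

At the actor, the success probability $J$ has gradient $\mathbb E[R(s)s/2]=2^{-m-1}u$, and the Fisher matrix is $I_n/4$. A step $v$ with local KL cost $\|v\|^2/8=\varepsilon$ thus has first-order gain $2^{-m}\sqrt{2m\varepsilon}\,\mathrm{Align}(v)$. Comparing alignments is the same as comparing gains at equal local KL.

**Carrier.** Draw independent source responses $z_1,\dots,z_{N_{\rm w}}$ from the actor, and let $N_+=\sum_iR(z_i)$. The write sets the carrier's logits to $\eta g$, where

$$
g=\frac1{2N_+}\sum_{i=1}^{N_{\rm w}}R(z_i)z_i\quad\text{if }N_+>0,
\qquad g=0\quad\text{otherwise.} \tag{2}
$$

On a fresh batch $s_1,\dots,s_B$, the read multiplies each token gradient by the carrier-to-actor log-ratio and averages over the $Bn$ tokens. Its $j$th coordinate is

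$$
G_j(\eta)=\frac1{Bn}\sum_{b=1}^B\log\frac{p_{\eta g_j}(s_{bj})}{p_0(s_{bj})}\cdot\frac{s_{bj}}2. \tag{3}
$$

Since $G(0)=0$, the *first-order read* is $d=G'(0)$. Reading on $K$ independent fresh batches uses $N_{\rm w}+KB$ responses in total.

**Oracle.** The oracle draws $K$ batches of sizes $B_1,\dots,B_K\ge0$, with $\sum_kB_k\le N_{\rm w}+KB$. Each size may depend on earlier batches and on private randomness, but is fixed before its batch is drawn. Knowing $u$, the oracle takes the best-aligned vector in each batch's span.

Let $T$ be uniform on $\{1,\dots,K\}$ and independent of everything else. We write $\alpha_{\rm car}$ and $\alpha_{\rm orc}$ for the alignments of the first-order read and the oracle's vector at batch $T$. A skipped write or an empty batch has alignment zero.

## 3 METHOD

Two reductions remove the random success count and the adaptive allocation from the argument.

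**Averaging over attempts.** In place of $g$, we study

$$
w=\frac1{N_{\rm w}}\sum_{i=1}^{N_{\rm w}}2^mR(z_i)z_i. \tag{4}
$$

This is the REINFORCE estimate of $\nabla J$ (Williams, 1992), scaled to have mean $u$. Failed responses are simply zero terms. For every source sample, $g$ is a positive multiple of $w$; when $N_+=0$, both vanish. Such a rescaling changes neither alignment nor membership in a subspace.

**Conditioning on one batch size.** Only batch $T$ is scored. Its size is chosen before its responses, so given $B_T=r$, it consists of $r$ independent uniform sign vectors. We need no further information about the oracle's allocation beyond

$$
\mathbb E[B_T]=\frac1K\,\mathbb E\sum_{k=1}^KB_k\le B+\frac{N_{\rm w}}K. \tag{5}
$$

## 4 THEORETICAL ANALYSIS

We state the theorem and then two consequences of its proof. Complete proofs are in Appendix A.

### 4.1 The retention advantage

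**Theorem 1** (Anonymous, 2026, Theorem 2)**.** Let $1\le m<n$ and $1\le B<n$.

(i) For every $N_{\rm w}\ge1$, the first-order read on a fresh batch $\mathcal B$ satisfies

$$
\Pr(d\notin\mathcal S_{\mathcal B}\mid N_+>0)\ge1-B/n.
$$

(ii) For some finite $N_{\rm w}$ and $K$, and for all oracle allocations,

$$
\mathbb E[\alpha_{\rm orc}]\le\sqrt{\frac{B+N_{\rm w}/K}{n}}<\mathbb E[\alpha_{\rm car}]. \tag{6}
$$

On average, the span of $r$ responses captures at most a fraction $r/n$ of the squared length of any fixed vector. Applied to $d$, this gives part (i). Applied to $u$, it gives the oracle bound. Taking $K=2N_{\rm w}$ holds that bound at a constant below one, while the carrier's expected alignment tends to one.

### 4.2 General verifiers and explicit budgets

The proof needs the mean of the terms in Equation (4), but not the coordinate structure of the successful responses.

**Corollary 2** (Arbitrary verifiers)**.** Let $R:\{\pm1\}^n\to\{0,1\}$ be any verifier with $u:=\mathbb E[R(s)s]\ne0$, and define alignment using this $u=2\nabla J$. Then Theorem 1 holds with the event $N_+>0$ replaced by $g\ne0$.

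In the original family, the two events coincide. For that family, the variance of $w$ also shows how many samples suffice.

**Corollary 3** (Explicit budgets)**.** In the setting of Theorem 1, $\mathbb E[\alpha_{\rm car}]\ge1-n2^m/(mN_{\rm w})$. Equation (6) holds whenever

$$
N_{\rm w}\ge\frac{4n^2\,2^m}{m(n-B)}
\qquad\text{and}\qquad
K\ge\frac{2N_{\rm w}}{n-B}. \tag{7}
$$

## 5 RELATED WORK

**Response-gradient spans.** The task family, the oracle, and Theorem 1 are due to Anonymous (2026), as are the observations that a read recovers the stored estimate and that reuse amortizes its cost. Singh et al. (2026) also distinguish response-level from token-level credit by membership in the response-gradient span. Our contribution is the short derivation of Theorem 1 and its two corollaries.

**Learning from successes.** Equation (4) is the estimator of Williams (1992). The connection between fine-tuning on successful samples and policy gradients is well known (Zelikman et al., 2022; Davis & Recht, 2025). We apply it sample by sample, which removes the success count from the carrier analysis.

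**Random projections.** The symmetry argument in our proof is standard. It underlies the construction of tight frames and tight fusion frames from irreducible group actions (Vale & Waldron, 2005; Fickus et al., 2024, Theorem 3.1). Yang (2026, Section 4.2) gives the mean projector under sign and permutation symmetry, including the rank-deficient case. Lin et al. (2025) use the Gaussian counterpart to study query allocation in zeroth-order optimization. We include a proof of the bound and claim no novelty for it.

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** The copy of Anonymous (2026) available to us omits the appendix containing its proof, and we know of no other proof. Our claim of simplification is therefore relative to the route described in its main text. We could not compare the proofs line by line, and individual steps, especially the symmetry bound, may coincide. Like the original theorem, our results concern a fixed uniform actor and an infinitesimal write.

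**Conclusion.** The retention advantage compares a sample mean with a random subspace. The mean converges to the success direction, while a subspace of dimension at most $r$ captures on average at most $r/n$ of that direction's squared length. These two facts give the whole theorem.

## AI USE STATEMENT

This note, including its proofs, was written by an AI model. The proofs have not been formally verified.

## A PROOFS

### A.1 Proof of Theorem 1

**The read.** Differentiating Equation (3), using Equation (1) and $s_{bj}^2=1$, gives

$$
d_j=\frac1{Bn}\sum_{b=1}^B\frac{g_js_{bj}}2\cdot\frac{s_{bj}}2=\frac{g_j}{4n}.
$$

Thus $d$ does not depend on the fresh batch, and $\alpha_{\rm car}=\mathrm{Align}(g)=\mathrm{Align}(w)$.

**The span.** Let $P$ be the orthogonal projection onto the span of $r\ge0$ independent uniform sign vectors. Their joint law is unchanged by negating one coordinate in all of them, so $\mathbb E[P]$ is diagonal. It is unchanged by permuting coordinates, so the diagonal entries are equal. Since $\operatorname{tr}P\le r$, every fixed unit vector $x$ satisfies

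$$
\mathbb E\|Px\|^2=x^\top\mathbb E[P]\,x\le r/n. \tag{8}
$$

**Part (i).** Fix any source sample with $N_+>0$. Then $g_1=1/2$, so $x=d/\|d\|$ is a well-defined unit vector that does not depend on $\mathcal B$. If $d\in\mathcal S_{\mathcal B}$, then $\|Px\|^2=1$. By Equation (8) and Markov's inequality, this has probability at most $B/n$.

**Part (ii), the oracle.** Let $x=u/\|u\|$, and let $P$ project onto the span of the oracle's batch $T$. Every $v$ in that span satisfies $x^\top v=(Px)^\top v\le\|Px\|\,\|v\|$, so $\alpha_{\rm orc}\le\|Px\|$. Apply Cauchy–Schwarz, then Equation (8) conditionally on $B_T$, and then Equation (5):

$$
\mathbb E[\alpha_{\rm orc}]\le\sqrt{\mathbb E\|Px\|^2}\le\sqrt{\frac{\mathbb E[B_T]}n}\le\sqrt{\frac{B+N_{\rm w}/K}n}.
$$

**Part (ii), the carrier.** The terms in Equation (4) are bounded and i.i.d. with mean $u$, so $w\to u$ in probability as $N_{\rm w}\to\infty$. Since $\mathrm{Align}$ is bounded and is continuous at $u$, we obtain $\mathbb E[\alpha_{\rm car}]\to\mathrm{Align}(u)=1$. With $K=2N_{\rm w}$, the middle term of Equation (6) is the constant $\sqrt{(B+1/2)/n}$, which is below one because $B\le n-1$. Hence Equation (6) holds for all sufficiently large $N_{\rm w}$. ∎

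### A.2 Proof of Corollary 2

Omit the factor $2^m$ from Equation (4). Then $w$ has mean $u=\mathbb E[R(s)s]$, and $g$ is still a positive multiple of $w$. The proof above used $N_+>0$ only to ensure $g\ne0$, so it applies without further change. ∎

### A.3 Proof of Corollary 3

Write $\alpha=\mathrm{Align}(w)$. Since $u^\top w\ge0$, we have $0\le\alpha\le1$. Therefore, including when $w=0$,

$$
\|w-u\|^2=\bigl(\|w\|-\sqrt m\,\alpha\bigr)^2+m(1-\alpha^2)\ge m(1-\alpha).
$$

Each term in Equation (4) has mean $u$ and expected squared norm $n2^m$, so $\mathbb E\|w-u\|^2=(n2^m-m)/N_{\rm w}$. Taking expectations proves the first claim. With $\delta=1-B/n>0$, the conditions in Equation (7) then give

$$
\sqrt{\frac{B+N_{\rm w}/K}{n}}\le\sqrt{1-\frac\delta2}<1-\frac\delta4\le\mathbb E[\alpha_{\rm car}].
$$

The oracle bound in Section A.1 holds for all $N_{\rm w}$ and $K$, so Equation (6) follows. ∎
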